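# A Square-Root Law for Black-Box Parametric Maximum Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds of maximum-flow computation are needed to find all minimum cuts of a monotone parametric network, when the source capacities are accessed by evaluating them and by solving for the parameter at which a non-negative combination of them takes a given value. The known bound is $O(\min\{n,\log R\})$, where $n$ is the number of vertices and $R$ is the range of the breakpoints divided by their least separation. For an $m$-arc network, and randomized algorithms with unrestricted time between rounds, we show that the answer is $\Theta(\min\{\sqrt m,\log R\})$. If the slopes of the capacities are within a polynomial factor of one another, a deterministic algorithm needs $O(\sqrt{m\log n})$ rounds with near-linear overhead per round, and $\Omega(\sqrt m)$ rounds are still necessary. No square-root bound holds for submodular functions. For integer values bounded by $U$, with $\log U\ge\log^2 n$, finding one coordinate of the minimum-norm base takes $\Theta(\min\{n,\log U/\log\log U\})$ calls to a minimization oracle.

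## 1 Introduction

In a monotone parametric network, the capacities of the arcs leaving the source grow with a parameter $\lambda$. Tarjan, Ward, Zhang, Zhou, and Mao [17] showed that the minimum cuts for all $\lambda$ can be read from one *$\lambda$-balanced flow*. They compute this flow in $O(\min\{n,\log R\})$ levels of divide and conquer, calling a maximum-flow algorithm as a black box. They ask whether the factor $\log R$ can be reduced or removed, and how it behaves for more complicated capacities. The question matters because a black-box reduction carries every advance in maximum flow over to the parametric problem.

We answer it for black-box algorithms and general monotone capacities. The factor $\log R$ cannot be reduced by more than a constant until it reaches $\sqrt m$, and from there on it can be replaced by $\sqrt m$. The lower bound holds for randomized algorithms that know the whole fixed part of the network and compute for free. For dense networks it shows that the classical bound of $n$ levels is optimal. For sparse networks our upper bounds reduce $n$ to about $\sqrt n$, whatever the sizes of the numbers.

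We give two upper bounds. The first applies to all continuous, strictly increasing capacities, but spends $2^{O(\sqrt m)}$ time choosing parameter values. The second is deterministic and has near-linear overhead, but depends logarithmically on the ratio of the slopes. We also treat the case in which every source capacity equals $\lambda$. There $\log R$ can be reduced by a factor of $\log\log R$ when $\log R\ge\log^2 n$, and for submodular functions given by a minimization oracle this is best possible.

The rest of this section defines the problem and the model. Section 2 reviews earlier work, and Section 3 collects standard facts about splitting. Section 4 presents the two algorithms, and Section 5 the lower bound. Section 6 treats uniform capacities and submodular functions. Section 7 discusses what remains open.

Our networks have $n$ vertices, none isolated, and $m$ arcs. No arc enters the source $s$ or leaves the sink $t$. The arcs out of $s$ lead to a set $P$ of *parametric* vertices. The capacity $c(\lambda,v)$ of $(s,v)$ is continuous, strictly increasing, and unbounded on $[0,\infty)$, with $c(0,v)=0$. All other arcs have fixed positive capacities, which may be infinite except on arcs into $t$. Some cut of finite capacity has all of $P$ on its source side.

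The *value* $\lambda(v)$ is the least $\lambda$ at which $v$ is on the source side of some minimum cut, or $\infty$ if there is no such $\lambda$. The problem is to find all the values. An instance has *resolution* $R$ if its finite values lie in a given interval $[0,b_0]$ and distinct values differ by at least $b_0/R$. It has *slope ratio* $W$ if, after a known rescaling of $\lambda$, all difference quotients of all source capacities lie in $[1,W]$. We use exact real arithmetic and base-two logarithms.

An algorithm knows the graph and the fixed capacities. It learns about the source capacities through *probes*. A probe names a set $B\subseteq P$ and a number $\lambda\ge0$. The number is given either explicitly or as the solution of an equation
$$\sum_{v\in B}a_v\,c(\lambda,v)=\gamma,$$
where $\gamma\ge 0$ and the $a_v$ are non-negative and not all zero. The probe returns $\lambda$ and $c(\lambda,v)$ for every $v\in B$.

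A *round* consists of simultaneous probes on disjoint sets, followed by one maximum-flow computation on a network with $O(m)$ arcs. Disjoint subproblems can be placed side by side in one network, so each level of the algorithm of [17] takes $O(1)$ rounds.

## 2 Related Work

**Parametric Flows.** Gallo, Grigoriadis, and Tarjan [8] solve the problem for affine capacities within the time bound of one preflow-push computation. Gusfield and Martel [10] extend their method to nonlinear capacities. These methods depend on the internals of preflow-push, whose bound has been surpassed for integer capacities of moderate size [4].

**Black-Box Reductions.** Splitting where two known cuts have equal capacity gives $O(n)$ rounds. This idea appears in the work of Eisner and Severance [6] and in the decomposition algorithms of Fujishige [7] and Groenevelt [9]. Bisection gives $O(\log R)$ rounds [12, 17]; see also Axiotis et al. [1]. We know of no earlier $o(n)$ bound for general sparse networks that is independent of the fixed capacities. Our deterministic algorithm borrows the contraction of arcs with large flow from Orlin [14]. The analysis in Theorem 4 follows Radzik's analysis of Newton's method [16], which concerns a single breakpoint.

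**Lower Bounds.** Hochbaum [11] showed that nonlinear allocation problems have no strongly polynomial algorithm in comparison and algebraic models. That obstacle comes from locating roots, which our model does in one step. The complete acyclic graph in Section 5 is in the spirit of Carstensen's non-monotone examples [2], which Mulmuley [13] used for parallel lower bounds. The recursion in Section 6 adapts that of Chakrabarty, Graur, Jiang, and Sidford [3], who bound the number of rounds of *evaluations* needed to minimize a submodular function. We add hidden shifts, so that even an exact minimization reveals little.

## 3 Closures, Blocks, and Splitting

We first convert the network into a closure problem [15]. Let $H$ be a directed graph with a node for each vertex $v\ne s,t$. The weight $w_\lambda(v)$ is $c(\lambda,v)$, taken as zero for $v\notin P$, minus the total finite capacity leaving $v$. Keep the arcs of infinite capacity. Replace each arc $(u,v)$ of finite capacity $\gamma$, where $u\neq s$ and $v\ne t$, by a node of weight $\gamma$ with arcs to $u$ and $v$. Then $H$ has $N=O(m)$ nodes and $M\le 2m$ arcs. A node is *active* if its weight depends on $\lambda$.

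A node set is *closed* if no arc leaves it, and *optimal at $\lambda$* if it has maximum weight among closed sets. The heaviest closed set with a given set of vertices has weight $\sum_{v\in P}c(\lambda,v)$ minus the capacity of the corresponding cut. Thus optimal sets give exactly the minimum cuts.

Optimal sets are closed under union; let $S(\lambda)$ be the largest. If $\lambda<\lambda'$, then $S(\lambda)\setminus S(\lambda')$ has non-negative weight at $\lambda$ and hence at $\lambda'$, so it is empty. By this nesting and continuity, every node has a value $\lambda(v)$ such that $S(\lambda)=\{v:\lambda(v)\le\lambda\}$. A *block* is the set of all nodes having some common positive finite value.

**Lemma 1.** *If $B$ is a block of value $\mu$, then $S(\mu)$ and $S(\mu)\setminus B$ are both optimal at $\mu$. Each connected component of $B$, ignoring directions, has weight zero at $\mu$. The block contains an active node.*

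*Proof.* The set $S(\mu)\setminus B$ is optimal just below $\mu$, and so at $\mu$. Adding a component of $B$ leaves it closed. Hence the components have non-positive weights, and these sum to zero. If $B$ had no active node, it would have weight zero below $\mu$ too, and would join $S(\lambda)$ earlier. ∎

A *subproblem* is an interval $(a,b]$ together with the set $X=S(b)\setminus S(a)$, if this set is non-empty. For $\mu\in[a,b]$, the largest optimal set of $H[X]$ is $S(\mu)\cap X$. To *split at $\mu$*, probe the parametric vertices of $X$ and compute this set by the usual maximum flow: positive weights are supplies, negative weights are demands, and arcs are uncapacitated. This gives the subproblems for $(a,\mu]$ and $(\mu,b]$. We store the weights of the nodes of a subproblem at both of its endpoints.

The first subproblem has interval $(0,b_0]$ and takes $O(1)$ rounds to form. If $b_0$ is not given, let $C$ be the total finite fixed capacity, solve $c(\lambda,v)=C+1$ for each $v\in P$, and take the largest solution.

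A *mean split* is a split at the solution $\mu$ of $w_\mu(X)=0$.

**Lemma 2.** *If $X$ is one block, a mean split finds its value and leaves it whole. Otherwise both parts are non-empty. Hence mean splits finish a subproblem with $r$ blocks in at most $r$ rounds.*

*Proof.* By Lemma 1, the weight of each block is strictly increasing and vanishes at its value. If there are several blocks, $\mu$ therefore lies strictly between the least and greatest values. ∎

After $\lceil\log R\rceil$ bisections every subproblem is one block. This gives the known bound of $O(\log R)$ rounds.

The values yield a balanced flow in one more round. Give each arc $(s,v)$ capacity $c(\lambda(v),v)$. Each block now has weight zero, and each subset closed within a block has non-positive weight. The same inequality holds within $S(0)$, which has weight zero, and within the nodes of infinite value. So the empty set and all the sets $S(\lambda)$ give minimum cuts, and a maximum flow saturates them all. It is thus maximum even with unbounded source arcs, and no augmenting path avoiding $s$ leads from a smaller value to a larger one. This is the definition of a $\lambda$-balanced flow [17].

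## 4 Algorithms That Use Few Maximum Flows

Our first algorithm rests on a trade-off: there are few large blocks, and there are few possibilities for a small one. The *volume* of a node set is the sum of the degrees of its nodes in $H$. Let $\tau=\lceil\sqrt m\rceil$. A *candidate* is a connected set of volume at most $\tau$ that contains an active node. A candidate $B$ is *live* in a subproblem if $B\subseteq X$ and $w_a(B)<0<w_b(B)$. Its *root* is then the solution of $w_\lambda(B)=0$. Testing liveness needs no probe.

**Random-Candidate Algorithm:** In each round, treat every unfinished subproblem as follows. If it has a live candidate, choose one uniformly at random and split at its root. Otherwise do a mean split.

**Theorem 1.** *For arbitrary source capacities as in Section 1, the random-candidate algorithm finds all values in $O(\sqrt m)$ expected rounds. The time between rounds is $2^{O(\sqrt m)}$.*

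*Proof.* A candidate can be recovered by a graph search from one of its active nodes, given one bit per scanned arc end saying whether the other end belongs to it. So there are at most $n2^\tau$ candidates, and we can list them.

Fix a node $v$. Suppose its subproblem has $k_1$ live candidates with roots below $\lambda(v)$ and $k_2$ other live candidates. A split at a uniformly chosen member of either group removes, on average, at least half of that group from the subproblem of $v$. The expected number removed is at least
$$\frac{k_1^2+k_2^2}{2(k_1+k_2)}\ge\frac{k_1+k_2}{4}.$$
The probability that any live candidate remains after $r$ rounds is thus at most $Nn2^\tau(3/4)^r$. All disappear within $O(\tau+\log n)$ expected rounds.

By Lemma 1, a block of volume at most $\tau$ with value in $(a,b)$ has a component that is a live candidate. A subproblem without live candidates therefore has at most $1+2M/\tau=O(\sqrt m)$ blocks. Lemma 2 completes the proof. ∎

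Now suppose that the slope ratio is a known $W$. We can then avoid listing candidates by contracting nodes whose values are known to be equal. A contraction adds weights and deletes loops. It preserves the sets $S(\lambda)$, and the weight of an active node still has slope at least one.

Let $Q=2(N+M)nW$. The maximum flow in a split at $\mu$ gives a non-negative flow $y$ on the arcs of $H[X]$. Define the *excess* $e(v)$ as $w_\mu(v)$ plus the flow into $v$ minus the flow out of $v$. The *list* of the split consists of the positive numbers among the arc flows and the $|e(v)|$. An arc is *heavy* if its flow exceeds $nW(b-a)$.

**Lemma 3.** *Consider a split at $\mu\in[a,b]$.*

1. *For each value $\lambda^*\ne\mu$ of a node of $X$, the list contains an $\ell$ with $\ell/Q\le|\lambda^*-\mu|\le Q\ell$.*
2. *The ends of a heavy arc have equal values.*
3. *Every node with $|w_\mu(v)|\ge Q(b-a)$ is incident to a heavy arc.*

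*Proof.* Let $Z=S(\mu)\cap X$. Because the flow saturates this cut, $e\ge0$ on $Z$, $e\le0$ off $Z$, and no flow enters $Z$. Every closed set $T$ of $H[X]$ satisfies $w_\mu(T)=e(T)-y(\text{arcs entering }T)$. Hence
$$D(T):=w_\mu(Z)-w_\mu(T)=\sum_{v\in Z\triangle T}|e(v)|+y(\text{arcs entering }T).\tag{1}$$
If $T$ is optimal at $\lambda$, then $w_\lambda(Z)-w_\lambda(T)\le0$, and so
$$D(T)\le nW|\lambda-\mu|.\tag{2}$$

For part 1, take the two sets optimal at $\lambda^*$ that differ by its block $B$. Their $D$-values differ by $|w_\mu(B)|\ge|\lambda^*-\mu|$. The larger one thus lies between $|\lambda^*-\mu|$ and $nW|\lambda^*-\mu|$. Let $\ell$ be the largest of its at most $N+M$ terms in (1).

For part 2, an arc whose ends have different values enters $S(\lambda)\cap X$ for some $\lambda\in(a,b]$. By (1) and (2) it is not heavy.

For part 3, apply (1) and (2) to $\emptyset$ and $X$, which are optimal at $a$ and $b$ respectively. They give $|e(v)|\le nW(b-a)$ for every $v$. If $v$ has no heavy arc, then $|w_\mu(v)|\le(M+1)nW(b-a)<Q(b-a)$. ∎

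Let $m_0=O(m)$ be the number of inactive nodes of $H$. Put $L=\log(nW)$ and $k^*=1+\sqrt{m_0L}$.

**Median-Contraction Algorithm:** Finish any subproblem with at most $k^*$ active nodes by mean splits. To any other subproblem apply the following *phase*, and continue with the resulting pieces.

1. For each active node $v$, let $r_v=a$ if $w_a(v)\ge0$, let $r_v=b$ if $w_b(v)\le0$, and otherwise let $r_v$ solve $w_\lambda(v)=0$. Split at a median $\mu$ of the $r_v$.
2. Mark the points $\mu\pm\ell/(2Q)$ and $\mu\pm2Q\ell$ for each $\ell$ in the list of this split. While a piece has marks strictly inside its interval, split it at their median. Then assign value $\mu$ to the piece, if any, whose right endpoint is $\mu$.
3. Bisect all remaining pieces $\lceil\log(4Q^3)\rceil$ times.
4. In each piece, compute the flow of a split at its right endpoint and contract the heavy arcs.

**Theorem 2.** *For slope ratio $W$, the median-contraction algorithm finds all values in $O(\sqrt{m_0L}+L\log n)$ rounds, with $O(m\log m)$ other operations per round. If $W=n^{O(1)}$, this is $O(\sqrt{m\log n})$ rounds.*

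*Proof.* A phase takes $O(L)$ rounds. Apart from sorting the marks, the work per round is linear.

Suppose a piece left by the splits of Step 2 contains a value other than $\mu$. By Lemma 3(1), this value lies strictly between the two marks on its side of $\mu$ that come from some $\ell$. The whole interval of the piece then lies between these marks. This justifies the assignment in Step 2. It also shows that each remaining interval has length at most $4Q^2$ times its distance from $\mu$. After Step 3, a piece $(a',b']$ at distance $d$ from $\mu$ therefore has $Q(b'-a')\le d$.

Let the subproblem have $k$ active nodes. If a piece lies to the right of $\mu$, then $\mu<b$, and the at least $k/2$ active nodes with $r_v\le\mu$ have $w_\mu(v)\ge0$. Each of them that belongs to the piece has $w_{b'}(v)\ge d$. By Lemma 3(2) and (3), Step 4 correctly merges it with another node. If the piece lies to the left of $\mu$, the same holds for the nodes with $r_v\ge\mu$, which have $w_{b'}(v)\le-d$.

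In either case at least $k/2$ nodes are absent from the piece or merged. Every piece thus has at least $k/4$ fewer nodes than the subproblem.

Neither the number of active nodes nor the number of inactive nodes increases. While $k\ge m_0$, a phase reduces the number of nodes by at least an eighth, so there are $O(\log n)$ such phases. Afterwards there are at most $2m_0$ nodes, so at most $8m_0/k^*$ phases follow. The mean splits take at most $k^*$ rounds by Lemmas 1 and 2. The total is $O(L\log n+Lm_0/k^*+k^*)$. ∎

Least-squares isotonic regression with equal weights has $m_0=0$ and $W=1$. It therefore takes $O(\log^2n)$ maximum flows, for any partial order and any real data.

## 5 A Matching Lower Bound

We hide a string $x\in\{-1,1\}^K$ in the instance. Write $x|d$ for its prefix of length $d$, with $x|(K+1)=x$. Both of our lower bounds use the following counting argument.

**Lemma 4.** *Suppose each query has a level in $\{0,\dots,K+1\}$, depending on $x$, and that:*

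1. *if its level is at most $d$, its answer is determined by the query, $d$, and $x|d$;*
2. *for each query and $d\ge1$, the strings that give it level $d$ have at most two prefixes of length $d-1$;*
3. *for each $d\ge1$, each round contains at most $q$ queries that have level $d$ for some string.*

*For uniformly random $x$, the probability that an algorithm makes a query of level $K+1$ within $T$ rounds is at most $(5/8)^K(20q)^T$.*

*Proof.* Fix the random choices of the algorithm. We encode each string on which it succeeds. Record $d_1\le\dots\le d_T=K+1$, where $d_r$ is the largest level in the first $r$ rounds and $d_0=0$. Whenever $d_r>d_{r-1}$, also record which of the $q$ possible queries has level $d_r$, which of its two prefixes is correct, and the sign $x_{d_r}$ if $d_r\le K$.

The earlier answers determine the queries of round $r$. The record then determines $x|d_r$, and hence the answers of round $r$. So the record determines $x$. The binomial expansion of $(1+1/4)^{K+T}$ gives $\binom{K+T}{T-1}\le(5/4)^K5^T$. There are thus at most $(5/4)^K(20q)^T$ records, against $2^K$ strings. ∎

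The network has parametric vertices $v_1,\dots,v_{K+1}$. The capacity of $v_i$ reveals $x_i$, but only on a short interval determined by the earlier signs. The side of the cut taken by $v_i$ then moves all later values into the next interval.

Choose positive numbers $\beta_1,\dots,\beta_{K+1}$ and $\Lambda\ge1$ such that $\sum_{l>i}\beta_l\le\Lambda\beta_i$ for all $i$. Put
$$\kappa=\frac1{8\Lambda},\qquad\Gamma=\frac8{\kappa^2},\qquad\rho=\frac1{32\Gamma}.$$
For a sign string $z$ of length $d$, define
$$\xi(z)=1+\kappa\sum_{j\le d}z_j\rho^{j-1},\qquad I(z)=[\xi(z)-\rho^d,\ \xi(z)+\rho^d].$$
The empty string has interval $[0,2]$. The intervals of the two extensions of $z$ lie inside $I(z)$ and are at least $\kappa\rho^d$ apart.

For $\sigma=\pm1$, let $\psi_\sigma$ be the continuous piecewise-linear function that is the identity outside $(-1,1)$ and has the following four corners inside.

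| $u$ | $-\kappa-\rho$ | $-\kappa+\rho$ | $\kappa-\rho$ | $\kappa+\rho$ |
|---|---|---|---|---|
| $\psi_\sigma(u)+\sigma/2$ | $-3/32$ | $-1/32$ | $1/32$ | $3/32$ |

Its slopes lie in $[1/4,\Gamma]$, and equal $\Gamma$ within distance $\rho$ of $\pm\kappa$. For $i\le K$ define
$$g_i(\lambda)=\xi+h\,\psi_{x_i}\!\left(\frac{\lambda-\xi}{h}\right),\qquad\text{where }\xi=\xi(x|(i-1)),\ h=\rho^{i-1},$$
and let $g_{K+1}(\lambda)=\lambda$. Thus $g_i$ maps $I(x|(i-1))$ onto itself and is the identity elsewhere. For $i\le K$ it has slope $\Gamma$ on $I(x|i)$. The arcs are:

- $(s,v_i)$, of capacity $\beta_ig_i(\lambda)$;
- $(v_j,v_i)$ for $j<i$, of capacity $2\kappa\beta_i\rho^{j-1}$;
- $(v_i,t)$, of capacity $\beta_i(1+\kappa\sum_{j<i}\rho^{j-1})$.

There are $K+3$ vertices and $(K+1)(K+4)/2$ arcs. Only the source capacities depend on $x$.

**Lemma 5.** *We have $\lambda(v_{K+1})=\xi(x)$ and $\lambda(v_i)\in I(x|(i-1))$ for all $i$. Any two of these values differ by at least $\rho^K$.*

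*Proof.* Suppose the source side of a cut contains $v_j$, for $j<i$, exactly when $x_j=-1$. With $\xi=\xi(x|(i-1))$ and $h=\rho^{i-1}$, moving $v_i$ to the source side changes the capacity by
$$\beta_i\bigl(\xi-g_i(\lambda)+\eta\bigr),\qquad 0\le\eta\le2\kappa\Lambda h=h/4.\tag{3}$$
Here $\beta_i\eta$ is the capacity from $v_i$ to the later vertices on the sink side.

For $i\le K$ and $\lambda\in I(x|i)$, the number $g_i(\lambda)-\xi$ has sign $-x_i$ and magnitude at least $13h/32$. So (3) has the sign of $x_i$. By induction, every minimum cut at $\lambda\in I(x|i)$ has $v_j$ on its source side, for $j\le i$, exactly when $x_j=-1$.

Consequently (3) governs $v_i$ throughout $I(x|(i-1))$. For $i=K+1$ we have $\eta=0$, so the value is $\xi(x)$. For $i\le K$, the value is a point of $I(x|(i-1))$ at which $g_i-\xi\in[0,h/4]$. Such a point is at least $(5h/32)/\Gamma=5\rho^i$ away from $I(x|i)$, which contains all later values. ∎

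The main step is to show that no equation can follow the hidden string.

**Lemma 6.** *Fix a probe and $d\le K$. The strings $x$ for which the probe returns a number in $I(x|d)$ have at most two prefixes of length $d$.*

*Proof.* An explicit number lies in at most one such interval. Otherwise write the equation as $\sum_i\alpha_ig_i(\lambda)=\gamma$, with the $\alpha_i$ non-negative and not all zero. Suppose two such strings $x,x'$ first differ at $j\le d$, with $x_j=-1$. Let $\lambda,\lambda'$ be their solutions and $g_i,g_i'$ their functions, and let $h=\rho^{j-1}$. Then $g_i'(\lambda')-g_i(\lambda)$ is:

- at least $\Gamma\kappa h$ for $i<j$, since the two functions agree and have slope $\Gamma$ on $I(x|(j-1))$;
- at least $-2h$ for $i=j$, since both terms lie in $I(x|(j-1))$;
- at least $\kappa h$ for $i>j$, since the terms lie in $I(x'|j)$ and $I(x|j)$.

Subtracting the two equations gives
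$$2\alpha_j\ge\kappa\Bigl(\Gamma\sum_{i<j}\alpha_i+\sum_{i>j}\alpha_i\Bigr).\tag{4}$$
In particular $\alpha_j>0$. If (4) held at two indices $j<j'$, then $2\alpha_j\ge\kappa\alpha_{j'}$ and $2\alpha_{j'}\ge\kappa\Gamma\alpha_j$. Their product gives $4\ge\kappa^2\Gamma=8$, which is false. So all pairs of distinct prefixes first differ at the same index. Three sign strings cannot do this. ∎

**Theorem 3.** *Allow an algorithm unlimited computation, and allow each vertex to appear in $q$ probes per round. On the network above with random $x$, it finds $\lambda(v_{K+1})$ within $T$ rounds with probability at most $(5/8)^K(20q)^{T+1}$. Consequently, for $q=1$ and success probability at least $1/2$, the worst case over networks with at most $m$ arcs requires:*

1. *$\Omega(\min\{\sqrt m,\log R\})$ rounds for instances of resolution $R$;*
2. *$\Omega(\sqrt m)$ rounds for instances of slope ratio $O(m)$.*

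*Proof.* Define the level of a probe returning $\lambda$ as the largest $i$ such that it names $v_i$ and $\lambda\in I(x|(i-1))$. The level is zero if there is no such $i$.

If the level is at most $d$, replacing $g_i$ by the identity for all $i>d$ changes none of the returned capacities. Since the solution of an equation is unique, it does not change $\lambda$ either. This is the first condition of Lemma 4. The second is Lemma 6, and the third holds because a probe of level $d$ names $v_d$. Append a round that probes $v_{K+1}$ at the output of the algorithm. If the output is correct, this probe has level $K+1$, and Lemma 4 gives the bound.

For part 1, take $\beta_i=2^{-i}$ and $\Lambda=1$. Then $\rho=2^{-14}$, and Lemma 5 gives resolution $2^{14K+1}$. Choose the largest $K$ allowed by $m$ and $R$. For part 2, take $\beta_i=1$ and $\Lambda=K$. The slope ratio is at most $4\Gamma=O(K^2)$. ∎

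By Markov's inequality, both parts also bound the expected number of rounds of an algorithm that is always correct. Together with Theorem 1 and bisection, this proves the bound $\Theta(\min\{\sqrt m,\log R\})$. Since $n=K+3$, it also shows that polynomially many probes per round still leave $\Omega(n/\log n)$ rounds, even if maximum flows are free.

The bound in terms of $m$ extends to the bipartite networks of [17]. Replace each arc $(v_j,v_i)$ of capacity $\gamma$ by a new vertex with infinite arcs from $v_j$ and $v_i$ and an arc of capacity $\gamma$ to $t$. Subtract $\gamma$ from the capacity of $(v_i,t)$, which stays positive, and finally subdivide the arcs $(v_i,t)$. The values of the $v_i$ do not change, and no new values arise.

## 6 Uniform Capacities and Submodular Functions

Suppose that $c(\lambda,v)=\lambda$ for all $v\in P$. By Lemma 1, a mean split occurs at the average of the values of the parametric vertices in the subproblem. An unbalanced split therefore shows that most values are close to this average.

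**Two-Split Algorithm:** Let a subproblem have $k$ parametric vertices and an interval of length $h$. Do a mean split, at $\mu$. If the subproblem is not finished, let the smaller part have $\phi k$ parametric vertices. Split the larger part at distance $2\phi h$ from $\mu$, if that point is inside its interval. Repeat on all pieces.

**Theorem 4.** *If all source capacities equal $\lambda$ and the resolution is $R$, the two-split algorithm takes*
$$O\left(\min\left\{n,\ \log n+\frac{\log R}{\log(2+\log R/\log n)}\right\}\right)$$
*rounds. For $\log R\ge\log^2n$ this is $O(\min\{n,\log R/\log\log R\})$.*

*Proof.* The bound $O(n)$ is Lemma 2. The sum of $|\lambda(v)-\mu|$ over parametric vertices is the same in both parts, and so is at most $\phi kh$. At most $k/2$ parametric vertices of the larger part are therefore at distance $2\phi h$ or more from $\mu$. Each piece either has at most $k/2$ parametric vertices, or has at most $(1-\phi)k$ of them and an interval of length at most $2\phi h$.

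Follow one vertex. The first case occurs at most $\log n$ times. If the second occurs $r$ times, the corresponding fractions $\phi$ sum to at most $\ln n$. By the inequality of arithmetic and geometric means, the interval then has length at most $b_0(2\ln n/r)^r$. Once $(r/(2\ln n))^r\ge R$, it contains only one block. Solving for $r$ gives the bound. ∎

The algorithm applies equally to a submodular function $f$ on $n$ elements. Let $S(\lambda)$ be the largest minimizer of $f(S)-\lambda|S|$, now for real $\lambda$. These sets are nested, and the values $\lambda(v)$ form the minimum-norm base of $f-f(\emptyset)$ [7]. The values in a subproblem sum to $f(S(b))-f(S(a))$, so mean splits are available. If $f$ is integral with $|f|\le U$, the values lie in $[-2U,2U]$ and have denominators at most $n$. Hence $R=O(n^2U)$.

A *minimization oracle* takes any real price vector $p$ and returns the largest minimizer $S$ of $f(S)-p(S)$, together with $f(S)$. Extreme prices force elements in or out, so the oracle can also evaluate $f$ and minimize over its minors.

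**Theorem 5.** *Let $\log U\ge\log^2n$. For integral submodular functions on $n$ elements with $|f|\le U$, finding a specified coordinate of the minimum-norm base takes $\Theta(\min\{n,\log U/\log\log U\})$ calls to a minimization oracle. The upper bound is deterministic, and the lower bound holds for success probability $1/2$. If $U$ is unrestricted, $\Omega(n/\log n)$ rounds are needed even with polynomially many calls per round.*

*Proof.* For the upper bound, run the two-split algorithm only on the piece containing the specified element.

For the lower bound, take $\nu=2K+1$ elements: pairs $A_j=\{a_j^{-1},a_j^{1}\}$ for $j\le K$, and a last element $o$. Let $r_j=a_j^{x_j}$, and let $\bar r_j$ be its partner. Put
$$h_j=(256\nu)^{K+1-j},\qquad\theta_j=32h_{j+1}=\frac{h_j}{8\nu},\qquad\zeta(z)=\sum_i z_i\theta_i.$$
Let $f_{K+1}=0$ on subsets of $\{o\}$. For $A\subseteq A_j$ and a set $Y$ of later elements, define
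$$f_j(A\cup Y)=\begin{cases}h_j+2\theta_j|Y|&A=\emptyset,\\ f_{j+1}(Y)+x_j\theta_j|Y|&A=\{r_j\},\\ 3h_j&A=\{\bar r_j\},\\ h_j-2\theta_j|Y|&A=A_j.\end{cases}$$
Let $f=f_1$. By induction $|f_j|\le3h_j$. The second case has absolute value at most $h_j/4$, and the first and last lie in $[3h_j/4,5h_j/4]$.

*Submodularity.* It suffices to check second differences. For two later elements, use induction. For one later element and one in $A_j$, note that the marginal value of the later element is $2\theta_j$ when $A=\emptyset$ and $-2\theta_j$ when $A=A_j$. When $A$ is a singleton, it has absolute value at most $6h_{j+1}+\theta_j\le2\theta_j$. For the two elements of $A_j$, the middle cases sum to more than $2h_j$, which is the sum of the other two.

*The value of $o$.* Say that $S$ *matches* pair $j$ if $S\cap A_j=\{r_j\}$. If $S$ matches the first $j-1$ pairs and $S'$ is the rest of $S$, then
$$f(S)=f_j(S')+\zeta(x|(j-1))\,|S'|+\text{a term independent of }S'.\tag{5}$$
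Let all prices equal $\lambda$, where $|\lambda-\zeta(x)|\le1$. Then $|\lambda-\zeta(x|(j-1))|\le2\theta_j\le h_j/4$. If $j$ is the first unmatched pair of a set, matching it lowers $f_j$ by at least $h_j/2$ and changes the size by at most one. By (5), this improves the set. Every minimizer therefore matches all pairs, and (5) with $j=K+1$ gives $\lambda(o)=\zeta(x)$.

*Levels.* Let the level of a call be one plus the number of initial pairs matched by the returned set. For $d\le K$, both the family of sets that fail to match one of the first $d$ pairs and the values of $f$ on this family depend only on $x|d$. A call of level at most $d$ returns the largest minimizer in this family. This gives the first condition of Lemma 4.

For the second condition, suppose the returned set matches pairs $1,\dots,j$. Neither deleting $r_j$ nor adding $\bar r_j$ improves it, so (5) gives
$$p(\bar r_j)-2h_j\le\zeta(x|(j-1))\le p(r_j)+2h_j.\tag{6}$$
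Suppose $x$ and $x'$ both give the call level $d$, first differ at $i$, and differ again at some $j$ with $i<j<d$. The roles of $r_j$ and $\bar r_j$ are exchanged in $x'$. The two instances of (6) therefore give
$$|\zeta(x|(j-1))-\zeta(x'|(j-1))|\le4h_j.$$
But the left side is at least $2\theta_i-2\sum_{l>i}\theta_l\ge\theta_i\ge32h_j$. So any two distinct prefixes of length $d-1$ differ in exactly one position, and there are at most two of them.

A call with all prices equal to $\lambda(o)$ has level $K+1$. By Lemma 4, $T$ rounds of $q$ calls find $\lambda(o)$ with probability at most $(5/8)^K(20q)^{T+1}$. Choose the largest $K$ with $\nu\le n$ and $3(256\nu)^K\le U$, and pad with elements that do not affect $f$. Then $K=\Theta(\min\{n,\log U/\log\log U\})$. Taking $q=1$ and $q=n^{O(1)}$ proves the two lower bounds. ∎

## 7 Remarks

Our bounds count rounds of access to the capacities, or calls to an oracle. They do not give a superlinear lower bound on sequential time, and Theorem 3 does not apply to capacities given by explicit formulas. For affine capacities with polynomially related slopes, Theorem 2 gives $O(\sqrt{m\log n})$ maximum flows. We have not determined whether polylogarithmically many suffice when the overhead must be near-linear.

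The reductions improve running times only in combination with a suitable maximum-flow algorithm. For example, Dadush, Orlin, Sidford, and Végh [5] solve networks with $O(n)$ finite-capacity arcs in $n^{\omega+o(1)}$ time, where $\omega$ is the exponent of matrix multiplication. By Theorem 2, the same number of arithmetic operations suffices for exact least-squares isotonic regression with equal weights.

The main remaining question is whether $O(\sqrt m)$ rounds can be achieved for arbitrary slopes with only polynomial time between rounds.
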